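# On recognizing the fixed point mapping of a general system of variational inequalities from a bounded number of points

Claude

*Autonomous unpublished manuscript*

**Keywords:** General system of variational inequalities; Inverse strongly monotone mapping; Averaged mapping; Factorization; Interpolation

**Abstract.** A general system of variational inequalities on a closed convex subset $C$ of a real Hilbert space $H$ is equivalent to the fixed point problem for $G=P_C(I-\lambda A)P_C(I-\mu B)$. Let $A$ and $B$ be $\alpha$- and $\beta$-inverse strongly monotone, with $0<\lambda<2\alpha$ and $0<\mu<2\beta$. We ask whether the mappings $G$ can be characterized by inequalities in a bounded number of points. If $C$ is not contained in a line, they cannot: for every $N$, some self-mapping of $C$ agrees with such a $G$ on any $N$ points without being one. For $C=H$, $\dim H\ge2$ and $N\ge2$, we determine exactly how the parameters must change for this local agreement to force a global representation. The answer does not depend on $N$. For affine mappings and $C=H$, by contrast, two points suffice, provided that $\dim H<\infty$ or $\lambda\le\alpha$.

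## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A,B:C\to H$ and $\lambda,\mu>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle \lambda Ay^*+x^*-y^*,\,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle \mu Bx^*+y^*-x^*,\,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

The case $A=B$ goes back to Verma [1]. Ceng, Wang and Yao [2] reduced (1.1) to the fixed point problem for

$$G=P_C(I-\lambda A)P_C(I-\mu B):C\to C.\tag{1.2}$$

This mapping is nonexpansive when $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone and the numbers $s=\lambda/\alpha$ and $t=\mu/\beta$ lie in $(0,2)$. Relaxed extragradient methods, such as that of Yao, Liou and Kang [3], use the data of (1.1) only through $G$.

More is known about $G$ than nonexpansiveness. Put

$$\omega(s,t)=\frac{4(s+t-st)}{4-st}.$$

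For $C=H$, a theorem of Ogura and Yamada [4] shows that $G$ is $\omega(s,t)/2$-averaged; see [5–7] for extensions. Using the scaled relative graph of [8], Huang, Ryu and Yin [9] proved that this constant is sharp. They also found the exact restriction on the values of such a composition at two points.

These results give necessary conditions. The other classes of mappings in [3], namely inverse strongly monotone mappings, contractions and strict pseudocontractions, are each *characterized* by an inequality in two points. It is therefore natural to ask:

*Are the mappings (1.2) characterized by inequalities in two points, or in any fixed number of points?*

Let $\mathcal G_C(s,t)$ be the set of all mappings (1.2) with given $s$ and $t$. Let $\mathcal G_C^N(s,t)$ be the set of mappings $T:C\to C$ that agree, on each set of at most $N$ points, with some member of $\mathcal G_C(s,t)$. Such a $T$ satisfies every condition on $x_1,Tx_1,\dots,x_N,Tx_N$ that holds throughout $\mathcal G_C(s,t)$. The question is thus whether $\mathcal G_C^N(s,t)=\mathcal G_C(s,t)$ for some $N$.

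The answer involves a second constant,

$$\nu(s,t)=\max\{s,\ t,\ s+t-st\}.$$

Since $\omega(s,t)-s=t(2-s)^2/(4-st)$, and symmetrically for $t$, we have $\nu(s,t)<\omega(s,t)$. We prove the following for parameters in $(0,2)$.

* If $C$ is not contained in a line, then $\mathcal G_C^N(s,t)\neq\mathcal G_C(s,t)$ for every $N$.
* If $\dim H\ge2$ and $N\ge2$, then $\mathcal G_H^N(s,t)\subset\mathcal G_H(s',t')$ if and only if $\nu(s',t')\ge\omega(s,t)$. In this sense, all $N$-point conditions together guarantee no better factorization than the Ogura–Yamada inequality alone.
* If $\dim H<\infty$ or $s\le1$, every affine member of $\mathcal G_H^2(s,t)$ belongs to $\mathcal G_H(s,t)$. In these cases the necessary condition of [9] is also sufficient.

Two earlier negative results are close in spirit. Ryu, Taylor, Bergeling and Giselsson [10] showed that finite data satisfying the two-point inequalities of an intersection of operator classes need not extend to a member of that intersection. Our mappings are defined on all of $C$ and pass tests of any prescribed size. Fefferman and Klartag [11] showed that the finiteness principle for Whitney's extension problem fails with constants arbitrarily close to one. We find a similar persistent loss and, for $C=H$, compute it exactly.

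## 2. Preliminaries

A mapping $A$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if

$$\langle Ax-Ax',x-x'\rangle\ge\alpha\|Ax-Ax'\|^2$$

on its domain. Equivalently, $I-2\alpha A$ is nonexpansive. Such an $A$ is $1/\alpha$-Lipschitz. A mapping $T$ is *$\theta$-averaged* if $I-T$ is $1/(2\theta)$-ism, and *firmly nonexpansive* if this holds with $\theta=1/2$. The metric projection $P_C$ is firmly nonexpansive and satisfies

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad x\in H,\ y\in C.\tag{2.1}$$

From now on we absorb $\lambda$ and $\mu$ into $A$ and $B$. Thus $\mathcal G_C(s,t)$ consists of the mappings $P_C(I-A)P_C(I-B)$, where $A:C\to H$ is $1/s$-ism and $B:C\to H$ is $1/t$-ism. This class grows with $s$ and $t$. Conjugation by a translation or a dilation carries it onto the corresponding class for the image of $C$. All parameters $s,t,s',t'$ lie in $(0,2)$.

We use two classical theorems.

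**Lemma 2.1** (Kirszbraun–Valentine [12]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Hence an $\alpha$-ism mapping has an $\alpha$-ism extension to $H$.*

**Lemma 2.2** (Spectral factorization [13]). *Let $\Pi(\sigma)$ be a square matrix polynomial with real coefficients. Suppose that $\Pi(-\sigma)^{\mathsf T}=\Pi(\sigma)$, that $\det\Pi\not\equiv0$, and that $\Pi(i\tau)$ is positive semidefinite for all real $\tau$. Then $\Pi(\sigma)=Q(-\sigma)^{\mathsf T}Q(\sigma)$ for a real matrix polynomial $Q$ of the same size.*

For $d,f,b\in H$ define

$$q_1(d,f,b)=\langle d,b\rangle-\frac1t\|b\|^2,\qquad q_2(d,f,b)=\langle d-b,f-b\rangle-\frac1s\|f-b\|^2 .$$

Call $(d,f,b)$ *admissible* for $(s,t)$ if both numbers are nonnegative, and *strictly admissible* if both are positive. A sum of admissible triples from mutually orthogonal subspaces is admissible. We identify the Euclidean plane with $\mathbb C$. There, admissibility is preserved by conjugation and by multiplying the triple by a complex number.

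Given $F:X\to H$, call $b:X\to H$ a *splitting of $F$ on $X$* if

$$(x-x',\ Fx-Fx',\ b(x)-b(x'))$$

is admissible for all $x,x'\in X$.

**Lemma 2.3.** (a) *If $A$ is $1/s$-ism, $B$ is $1/t$-ism and $F=I-(I-A)(I-B)$ on $X$, then $B$ is a splitting of $F$ on $X$.*

(b) *If $b$ is a splitting of $F$ on $X$, there are a $1/s$-ism $A:H\to H$ and a $1/t$-ism $B:H\to H$ such that*

$$Bx=b(x),\qquad A(x-b(x))=Fx-b(x),\qquad x\in X.\tag{2.2}$$

*If, moreover, $x$, $x-b(x)$ and $x-Fx$ lie in $C$ for all $x\in X$, then $I-F$ agrees on $X$ with a member of $\mathcal G_C(s,t)$.*

**Proof.** Under (2.2), the conditions $q_1\ge0$ and $q_2\ge0$ are the ism inequalities for $B$ and $A$. This gives (a). In (b), formula (2.2) defines $A$ unambiguously, since $d=b$ and $q_2\ge0$ force $f=b$. Extend both mappings by Lemma 2.1. Under the last hypothesis, the projections in $P_C(I-A)P_C(I-B)x$ act trivially for $x\in X$. □

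The next lemma is the Ogura–Yamada inequality [4] and its sharpness [9], in the form needed below.

**Lemma 2.4.** (a) *Every admissible triple satisfies $\langle d,f\rangle\ge\|f\|^2/\omega(s,t)$.*

(b) *For every $\gamma>1/\omega(s,t)$ there is a strictly admissible triple $(p,1,b_0)$ in $\mathbb C$ with $\operatorname{Re}p=\gamma$ and $0<\operatorname{Re}b_0<1$.*

**Proof.** Put $u=1/t-1/2>0$ and $v=1/s-1/2>0$. Then

$$q_1+q_2=\langle d,f\rangle-\tfrac12\|f\|^2-u\|b\|^2-v\|f-b\|^2,\qquad \frac12+\frac{uv}{u+v}=\frac1{\omega(s,t)}.$$

Maximizing over $b$ gives (a).

For (b), take $b_0=v/(u+v)+ik$ and $p=\gamma+ih$. Then $q_1+q_2=\gamma-1/\omega(s,t)-(u+v)k^2$. Fix $k\neq0$ so small that this is positive. Since $q_1$ is a nonconstant affine function of $h$, we can choose $h$ so that $q_1=q_2$. □

## 3. Main results

We begin with a sufficient condition for membership in $\mathcal G_C(s,t)$.

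**Lemma 3.1.** *If $T:C\to C$ and $F=I-T$ is $1/\nu(s,t)$-ism, then $T\in\mathcal G_C(s,t)$.*

**Proof.** Write $\nu=\nu(s,t)$ and take $b=cF$ with $c\in[0,1]$, so that $x-b(x)\in C$. On the triples of differences,

$$q_1\ge c\Big(\frac1\nu-\frac ct\Big)\|f\|^2,\qquad q_2\ge(1-c)\Big(\frac1\nu-c-\frac{1-c}s\Big)\|f\|^2 .$$

Both right sides vanish for $c=0$ if $\nu=s$, for $c=1$ if $\nu=t$, and for $c=t/\nu$ if $\nu=s+t-st$. Apply Lemma 2.3(b). □

To show that a mapping is not of the form (1.2), we must control the projections. Suppose that $0\in C$, and let $H_0$ be the closed linear span of $C$. Call $U\subset C$ a *plateau* of $G$ if $I-G$ is constant on $U$ and $U-U$ spans a dense subspace of $H_0$. The next proof uses the equality case of the estimates in Steps 2 and 3 of [3, Theorem 3.2].

**Lemma 3.2.** *Let $0\in C$ and $G\in\mathcal G_C(s,t)$. There is a $2$-Lipschitz mapping $B:C\to H$ that is constant on each plateau of $G$ and is a splitting of $I-G$ on the union of the plateaus.*

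**Proof.** Write $G=P_C(I-A)P_C(I-B)$. Replacing $A,B$ by $P_{H_0}A,P_{H_0}B$ preserves $G$ and the ism inequalities on $C$. So we may assume that both mappings take values in $H_0$. For $x\in C$ put

$$x^0=x,\quad x^1=x-Bx,\quad x^2=P_Cx^1,\quad x^3=x^2-Ax^2,\quad x^4=P_Cx^3=Gx.$$

Let $x,y$ lie in a plateau $U$, and put $d_j=x^j-y^j$. Each of the four steps is averaged with constant less than one. Hence, for some $c>0$,

$$\|d_j\|^2\le\|d_{j-1}\|^2-c\|d_j-d_{j-1}\|^2,\qquad j=1,\dots,4.$$

Since $d_4=d_0$, all the $d_j$ are equal. Therefore $Bx$ and $w=x^1-x^2$ do not depend on $x\in U$.

By (2.1), $\langle w,y-x\rangle=\langle w,y^2-x^2\rangle\le0$ for all $x,y\in U$. Thus $w\perp U-U$, and $w\in H_0$ gives $w=0$. The same argument gives $x^3=x^4$. So $G=(I-A)(I-B)$ on every plateau, and Lemma 2.3(a) applies. □

**Lemma 3.3.** *Suppose that either $s,t\le1$ or $s=t>1$, and put $q_3=q_2+\max\{s-1,0\}\,q_1$. Then $q_1$ and $q_3$ are affine in $d$ and concave in $b$. If $0<\gamma<1/\nu(s,t)$, there is $\kappa>0$ such that*

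$$\min\{q_1(\gamma e,e,b),\ q_3(\gamma e,e,b)\}\le-\kappa\tag{3.1}$$

*for all unit vectors $e\in H$ and all $b\in H$.*

**Proof.** Affinity in $d$ is clear. The coefficients of $\|b\|^2$ in $q_1$ and $q_3$ are $-1/t$ and $\min\{1-1/s,0\}$, which gives concavity. It also shows that deleting the component of $b$ orthogonal to $e$ decreases neither term in (3.1). So we may take $b=ce$ with $c\in\mathbb R$.

Now $q_1=c(\gamma-c/t)$, which is nonnegative only if $0\le c\le\gamma t$. Note that $\gamma t<1$. For such $c$, if $s,t\le1$, then

$$q_3=(1-c)\Big(\gamma-c-\frac{1-c}s\Big)\le(1-c)\,\frac{\gamma(s+t-st)-1}{s}<0 .$$

If $s=t>1$, then

$$q_3=\Big(\gamma-\frac1s\Big)\big(1-c+(s-1)c\big)<0 .$$

Thus $\min\{q_1,q_3\}$ is a continuous negative function of $c$. It tends to $-\infty$ as $|c|\to\infty$, so its maximum is negative. □

**Theorem 3.4.** *Let $C$ be a closed convex subset of $H$ that is not contained in a line. Let $s,t,s',t'\in(0,2)$ satisfy $\nu(s',t')<\omega(s,t)$. Then for every $N\ge1$ there is a mapping*

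$$T\in\mathcal G_C^N(s,t)\setminus\mathcal G_C(s',t').$$

*If $C=H$, then $T$ can be chosen of class $C^\infty$.*

The residual $I-T$ will climb two long staircases that are mirror images of each other. A global splitting would have to drift apart along them, but $N$ points are too few to detect the drift.

**Proof.** If $\max\{s',t'\}>1$, replace both $s'$ and $t'$ by their maximum. This enlarges $\mathcal G_C(s',t')$ and preserves $\nu(s',t')$. So we may assume that Lemma 3.3 applies to $(s',t')$. Fix $\gamma$ with

$$1/\omega(s,t)<\gamma<1/\nu(s',t'),$$

and take $(p,1,b_0)$ from Lemma 2.4(b). There are five steps. In the first four, admissibility refers to $(s,t)$.

*Step 1. One staircase in the plane.*

Choose a real number $\ell>\max\{2/s,2/t\}$ so large that

$$\langle\ell-p,b_0\rangle\ge0,\qquad\langle\ell-p,1-b_0\rangle\ge0,$$

and put $\varepsilon=1/\ell$. Adding $w$ to the first entry of $(p,1,b_0)$ adds $\langle w,b_0\rangle$ to $q_1$ and $\langle w,1-b_0\rangle$ to $q_2$. Hence there is $\delta>0$ such that

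$$(p+\tau(\ell-p)+w,\ 1,\ b_0)\ \text{ is strictly admissible for }\tau\ge0,\ |w|\le4\delta.\tag{3.2}$$

Taking $\tau=1$ and $w=0$, we see that $(1,\varepsilon,\varepsilon b_0)$ is strictly admissible.

For $j\in\mathbb Z$, let $U_j$ and $U_j'$ be the open $\delta$- and $2\delta$-neighborhoods of the segment from $j\ell+p$ to $(j+1)\ell$. If $x\in U_j'$, $x'\in U_k'$ and $j\ne k$, then

$$\frac{x-x'}{j-k}=p+\tau(\ell-p)+w\quad\text{with }0\le\tau\le2,\ |w|\le4\delta .$$

By (3.2), the triple $(x-x',\,j-k,\,(j-k)b_0)$ is admissible. In particular $x\ne x'$, so the sets $U_j'$ are disjoint.

All the $U_j'$ lie in one horizontal strip. For large $R$, define

$$\Phi x=j\quad(x\in U_j'),\qquad \Phi x=\varepsilon x\quad(|\operatorname{Im}x|\ge R).$$

Then $b_0\Phi$ is a splitting of $\Phi$. Only pairs with $x\in U_j'$ and $|\operatorname{Im}x'|\ge R$ remain to be checked. Since $\Phi-\varepsilon I$ is bounded independently of $R$, their triples, divided by $x-x'$, tend uniformly to $(1,\varepsilon,\varepsilon b_0)$ as $R\to\infty$. They are therefore admissible for large $R$.

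Lemma 2.3(b) now gives mappings $A^+,B^+:\mathbb C\to\mathbb C$. By (2.2), $B^+$ is constant on $U_j'$ and $A^+$ is constant on $U_j'-jb_0$. Also, $B^+$ is linear on $\{|\operatorname{Im}x|\ge R\}$, and $A^+$ is linear on the image of this set under multiplication by $1-\varepsilon b_0\neq0$.

Replace $A^+$ and $B^+$ by their convolutions with an even smooth probability density supported in $\{|x|\le\delta\}$. This preserves the ism inequalities. It also preserves the value at any point on whose closed $\delta$-disc the mapping is affine. After enlarging $R$, the smooth mapping $F^+=I-(I-A^+)(I-B^+)$ satisfies

$$F^+x=j\quad(x\in U_j),\qquad F^+x=\varepsilon x\quad(|\operatorname{Im}x|\ge R),$$

and $B^+$ is a splitting of $F^+$ on $\mathbb C$. The mapping $\psi=F^+-\varepsilon I$ is Lipschitz and vanishes off a strip, so it is bounded. Put $L=1+2\sup|\psi|$.

*Step 2. Two staircases.*

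If $\langle d,g\rangle\ge\|g\|^2$, then the triple $(d,\varepsilon g,\varepsilon g/2)$ satisfies

$$q_1\ge\frac\varepsilon2\Big(1-\frac{\varepsilon}{2t}\Big)\|g\|^2,\qquad q_2\ge\frac\varepsilon2\Big(1-\frac\varepsilon2-\frac\varepsilon{2s}\Big)\|g\|^2 .\tag{3.3}$$

Both brackets are positive, so $(1,\varepsilon,\varepsilon/2)$ is strictly admissible. Choose $\Lambda\ge2$ such that

$$(1,f,b)\ \text{ is admissible whenever }\ |f-\varepsilon|\le6/\Lambda,\quad|b-\varepsilon/2|\le6/\Lambda .\tag{3.4}$$

Put $W=R+L\Lambda^{N^2}$ and

$$F_0x=\varepsilon x+\psi(x-iW)+\overline{\psi(\bar x-iW)} .$$

Then $F_0$ is smooth, $F_0\bar x=\overline{F_0x}$, and $|F_0x-\varepsilon x|\le L$. Moreover,

$$F_0x=F^+(x-iW)+i\varepsilon W\qquad\text{for }\operatorname{Im}x\ge R-W .$$

So $F_0$ has a $2$-Lipschitz splitting on this half-plane and, by symmetry, one on the half-plane $\operatorname{Im}x\le W-R$.

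Let $U_j^+=U_j+iW$, and let $U_j^-$ be its complex conjugate. Then

$$F_0=j\pm i\varepsilon W\quad\text{on }U_j^\pm.\tag{3.5}$$

*Step 3. On every set $X\subset\mathbb C$ of at most $N$ points, $F_0$ has a splitting $b_X$ with $|b_X(x)-\varepsilon x/2|\le3W$.*

There are fewer than $N^2$ distances between distinct points of $X$. Hence, for some $r=L\Lambda^k$ with $0\le k<N^2$, none of them lies in $[r,\Lambda r)$. As $\Lambda\ge2$, the relation $|x-x'|<r$ is an equivalence relation on $X$.

Choose a point $x_0$ in each class. Since $r\le W-R$, the class lies in one of the two half-planes of Step 2. Let $B_*$ be the splitting on that half-plane, and define on the class

$$b_X(x)=B_*x-B_*x_0+\varepsilon x_0/2 .$$

Then $|b_X(x)-\varepsilon x/2|\le3r\le3W$.

Pairs in the same class give admissible triples, because their differences are those of $B_*$. For pairs in different classes we have $|x-x'|\ge\Lambda r$, and so

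$$\left|\frac{F_0x-F_0x'}{x-x'}-\varepsilon\right|\le\frac{2L}{\Lambda r}\le\frac2\Lambda,\qquad\left|\frac{b_X(x)-b_X(x')}{x-x'}-\frac\varepsilon2\right|\le\frac6\Lambda .$$

These triples are admissible by (3.4).

*Step 4. Construction of $T\in\mathcal G_C^N(s,t)$.*

After a translation, $C$ contains a closed disc $D$ centered at $0$ in a two-dimensional subspace $E$. Identify $E$ with $\mathbb C$.

Let $q_1',q_3'$ and $\kappa$ be given by Lemma 3.3 for $(s',t')$ and $\gamma$. Let $L_1$ be a Lipschitz constant for $q_1'(\bar p,1,\cdot)$ and $q_3'(\bar p,1,\cdot)$ on the ball $\{b\in H:\|b\|\le2|p|\}$. Fix an integer

$$n>4WL_1/\kappa.\tag{3.6}$$

None of these constants depends on the radius of $D$. After dilating $C$, we may therefore assume that $\frac12D$ contains the disc of radius $6W/\varepsilon$ about $0$ and all the sets $U_j^\pm$ with $0\le j\le n$.

Put $Z=\frac12(C\cap E^\perp)$. This set is closed and convex, contains $0$, and satisfies $\frac12D+Z\subset C$. Writing $x=x_E+x_\perp$ with $x_E\in E$ and $x_\perp\in E^\perp$, define

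$$g(x)=x_\perp-P_Zx_\perp,\qquad Fx=F_0x_E+\varepsilon g(x),\qquad T=I-F .$$

For $x\in C$,

$$Tx=(1-\varepsilon)x+\varepsilon\big[(x_E-\varepsilon^{-1}F_0x_E)+P_Zx_\perp\big]\in C,$$

because the bracket lies in $\frac12D+Z$. If $C=H$, then $g=0$ and $T$ is smooth.

Let $Y\subset C$ have at most $N$ points. Apply Step 3 to $X=\{x_E:x\in Y\}$ and put

$$b(x)=b_X(x_E)+\varepsilon g(x)/2,\qquad x\in Y .$$

Since $I-P_Z$ is $1$-ism, (3.3) applies to the components in $E^\perp$. Thus $b$ is a splitting of $F$ on $Y$. Furthermore,

$$x-b(x)=\Big(1-\frac\varepsilon2\Big)x+\frac\varepsilon2\Big[\Big(x_E-\frac2\varepsilon b_X(x_E)\Big)+P_Zx_\perp\Big]\in C,$$

again because the bracket lies in $\frac12D+Z$. By Lemma 2.3(b), $T\in\mathcal G^N_C(s,t)$.

*Step 5. $T\notin\mathcal G_C(s',t')$.*

For $x\in C$ and small $\tau>0$, the point $\tau x_\perp$ is a convex combination of $x$ and $-\tau x_E/(1-\tau)\in D$. Hence $x_\perp\in\operatorname{span}Z$, and $E+\operatorname{span}Z$ contains $C$. Together with (3.5), this shows that the sets $U_j^\pm+Z$, $0\le j\le n$, are plateaus of $T$.

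Suppose that $T\in\mathcal G_C(s',t')$. Take $B$ from Lemma 3.2, and let $B_j^\pm$ be its value on $U_j^\pm$. We have $j\ell+iW\in U_{j-1}^+$ and $j\ell+p+iW\in U_j^+$. These points and their conjugates show that

$$(p,\ 1,\ B_j^+-B_{j-1}^+)\quad\text{and}\quad(\bar p,\ 1,\ B_j^--B_{j-1}^-),\qquad1\le j\le n,$$

are admissible for $(s',t')$. Their third entries have norm at most $2|p|$, and so do the means $m^\pm=(B_n^\pm-B_0^\pm)/n$. By concavity,

$$q(p,1,m^+)\ge0,\qquad q(\bar p,1,m^-)\ge0\qquad\text{for }q\in\{q_1',q_3'\}.$$

The points $(j+1)\ell\pm iW\in U_j^\pm$ are at distance $2W$. Hence $\|B_j^+-B_j^-\|\le4W$, and $\|m^+-m^-\|\le8W/n$. Since $q$ is affine in its first argument and $(p+\bar p)/2=\gamma$, it follows from (3.6) that

$$q(\gamma,1,m^+)=\tfrac12q(p,1,m^+)+\tfrac12q(\bar p,1,m^+)\ge-\frac{4WL_1}{n}>-\kappa$$

for both choices of $q$. This contradicts (3.1). □

Taking $(s',t')=(s,t)$ answers the question of the introduction.

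**Corollary 3.5.** *If $C$ is not contained in a line and $s,t\in(0,2)$, then $\mathcal G_C^N(s,t)\ne\mathcal G_C(s,t)$ for every $N$.*

On the whole space, the hypothesis of Theorem 3.4 is exact.

**Corollary 3.6.** *Let $\dim H\ge2$, $N\ge2$ and $s,t,s',t'\in(0,2)$. The following are equivalent:*

(i) $\mathcal G_H^N(s,t)\subset\mathcal G_H(s',t')$;

(ii) *every $\omega(s,t)/2$-averaged self-mapping of $H$ belongs to $\mathcal G_H(s',t')$;*

(iii) $\displaystyle\max\{s',\,t',\,s'+t'-s't'\}\ge\frac{4(s+t-st)}{4-st}$.

**Proof.** Theorem 3.4 gives (i)⇒(iii), and Lemma 3.1 gives (iii)⇒(ii). By Lemmas 2.3(a) and 2.4(a), each member of $\mathcal G_H^2(s,t)$ is $\omega(s,t)/2$-averaged. So (ii)⇒(i). □

We now turn to affine mappings. The tool is the following consequence of spectral factorization, for which no novelty is claimed.

**Lemma 3.7.** *Let $K,M$ be bounded linear operators on $H$, with $K$ self-adjoint and $\langle Kx,x\rangle\le\|Mx\|\,\|x\|$ for all $x$. Then there is a linear operator $V$ with $\|V\|\le1$ and*

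$$\langle Kx,x\rangle\le\langle Mx,Vx\rangle,\qquad x\in H.\tag{3.7}$$

*If $\dim H<\infty$, then $V$ can be chosen orthogonal.*

**Proof.** Let $\dim H<\infty$ and put $\Pi(\sigma)=\sigma^4I+2\sigma^2K+M^{\mathsf T}M$. For real $\tau$, the matrix $\Pi(i\tau)$ is real and symmetric, and

$$\langle\Pi(i\tau)x,x\rangle\ge(\tau^2\|x\|-\|Mx\|)^2\ge0.$$

Lemma 2.2 gives a factor $Q$. Comparison of leading terms shows that $Q=Q_0+Q_1\sigma+Q_2\sigma^2$, and then

$$Q_2^{\mathsf T}Q_2=I,\qquad Q_0^{\mathsf T}Q_0=M^{\mathsf T}M,\qquad Q_0^{\mathsf T}Q_2+Q_2^{\mathsf T}Q_0-Q_1^{\mathsf T}Q_1=2K .$$

Thus $M=OQ_0$ for an orthogonal $O$, and the orthogonal matrix $V=OQ_2$ satisfies (3.7).

In general, let $Y\subset H$ be a finite-dimensional subspace. By polar decomposition, $M|_Y=J_YM_Y$, where $M_Y$ acts on $Y$ and $J_Y:Y\to H$ is a linear isometry. Apply the first case to $P_YK|_Y$ and $M_Y$ to obtain $V_Y$. The operator $J_YV_YP_Y$ has norm at most one and satisfies (3.7) for $x\in Y$. Any cluster point of this net in the weak operator topology satisfies (3.7) on $H$. □

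**Theorem 3.8.** *Let $s,t\in(0,2)$, and suppose that $\dim H<\infty$ or $s\le1$. Then every affine $T\in\mathcal G_H^2(s,t)$ belongs to $\mathcal G_H(s,t)$, and $A$ and $B$ can be chosen affine.*

**Proof.** A constant can be absorbed into $A$, so we may assume that $T$ is linear. It is nonexpansive, hence bounded. For $x,v\in H$ consider the triple $(x,\ x-Tx,\ \frac t2(x-v))$. With $y=(1-\frac t2)x+\frac t2v$, we have

$$q_1=\frac t4\big(\|x\|^2-\|v\|^2\big),\qquad s\,q_2=(s-1)\|y\|^2+(2-s)\langle y,Tx\rangle-\|Tx\|^2.\tag{3.8}$$

By the hypothesis for the pair $\{0,x\}$, each $x$ has some $v$ for which both numbers are nonnegative. We show that $v$ can be chosen linear in $x$.

*Case 1: $s\ge1$.* Expanding (3.8) gives bounded operators $M$ and $K=K^*$, depending only on $T,s,t$, such that

$$s\,q_2=\langle Mx,v\rangle-\langle Kx,x\rangle-\frac{(s-1)t^2}4\big(\|x\|^2-\|v\|^2\big).$$

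The hypothesis yields $\langle Kx,x\rangle\le\|Mx\|\,\|x\|$. Take $v=Vx$ with $V$ from Lemma 3.7. The last term vanishes, because either $s=1$ or $V$ is orthogonal. So $q_1,q_2\ge0$.

*Case 2: $s<1$.* Completing the square shows that $q_2\ge0$ is equivalent to $\|v-\Psi x\|\le\|Mx\|$, where

$$\Psi=\frac{2-s}{t(1-s)}\,T-\frac{2-t}{t}\,I,\qquad M=\frac{s}{t(1-s)}\,T .$$

The hypothesis gives $\|\Psi x\|\le\|x\|+\|Mx\|$. Hence Lemma 3.7 applies with $K=\frac12(\Psi^*\Psi-I-M^*M)$. The operator

$$\widehat Vx=\big(Vx,\ (I-V^*V)^{1/2}x\big)$$

is an isometry from $H$ into $H\oplus H$, and (3.7) says that $\|\Psi x\|\le\|\widehat Vx+(Mx,0)\|$. So there is a linear $J:H\oplus H\to H$ with $\|J\|\le1$ and $\Psi x=J\big(\widehat Vx+(Mx,0)\big)$. The vector $v=J\widehat Vx$ satisfies $\|v\|\le\|x\|$ and $\|v-\Psi x\|\le\|Mx\|$.

In both cases, $Bx=\frac t2(x-v)$ is a linear splitting of $I-T$ on $H$. Formula (2.2) defines a linear $1/s$-ism mapping $A$ on the range of $I-B$. Extend the linear nonexpansive mapping $I-\frac2sA$ by continuity, and by zero on the orthogonal complement of that range. This extends $A$ to a linear $1/s$-ism mapping on $H$, and $T=(I-A)(I-B)$. □

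For $s=t=1$ we have $\omega(s,t)=4/3$. Theorems 3.4 and 3.8, together with (3.8), then give the following.

**Corollary 3.9.** (a) *A bounded linear operator $T$ on $H$ is a product of two firmly nonexpansive linear operators if and only if*

$$2\|Tx\|^2\le\langle Tx,x\rangle+\|Tx\|\,\|x\|,\qquad x\in H .$$

(b) *For every $N$ and every $\theta\in(0,2/3)$, there is a $C^\infty$ self-mapping of $\mathbb R^2$ that agrees on any $N$ points with a composition of two firmly nonexpansive mappings, but is not a composition of two $\theta$-averaged mappings.*

For $N\ge2$, the bound $2/3$ in (b) is optimal by Corollary 3.6.

**Remark 3.10.** The restriction on the dimension cannot be dropped. For $C=H=\mathbb R$, the difference quotients of $G$ lie in $[1-s,1]\cdot[1-t,1]=[1-\nu(s,t),1]$. Lemma 3.1 then gives $\mathcal G^2_{\mathbb R}(s,t)=\mathcal G_{\mathbb R}(s,t)$.

**Remark 3.11.** If $\dim H<\infty$, then $\bigcap_N\mathcal G_H^N(s,t)=\mathcal G_H(s,t)$. Indeed, let $T$ lie in the intersection and consider the compact product $\prod_{x\in H}\{b\in H:\|b\|\le t\|x\|\}$. For each finite $X\subset H$, the elements that split $I-T$ on $X$ form a closed set. This set is nonempty, since it contains $B-B(0)$ for any representation of $T$ on $X$. Compactness gives a splitting on $H$, and Lemma 2.3(b) applies. Consequently, for $2\le\dim H<\infty$, the decreasing sequence $\mathcal G_H^N(s,t)$ never becomes stationary, although the threshold in Corollary 3.6 is the same for all $N\ge2$.

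Two cases are not settled here: the exact threshold in Theorem 3.4 for a given proper subset $C$, and Theorem 3.8 when $\dim H=\infty$ and $s>1$.
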